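# When Do Greedy Task Orderings Match Random Ones in Continual Linear Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Maximum Distance greedy ordering with repetition on $T$ jointly realizable regression tasks in $d$ dimensions. Tsipory et al. bounded its loss after $k$ iterations by $O(k^{-1/3})$, and the analysis of Polyak step sizes gives $O(k^{-1/2})$. We prove the bound
$$\min\big\{6\,k^{-\frac12-\frac1{2(T-1)}},\ 400^{\,d-r_{\max}+1}/k\big\},$$
where $r_{\max}$ is the largest task rank. Thus the dimension-independent exponent exceeds $1/2$ for every number of tasks, and the optimal rate $1/k$ holds in every fixed dimension. Two constructions show that both terms have the right form. With only three tasks, the constant in the $1/k$ rate must be exponential in $d$, so a dimension-independent $1/k$ rate holds exactly when $T\le2$. With $T$ tasks, the dimension-independent exponent is at most $\frac12+O(\sqrt{\log T/T})$.

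## 1 Introduction

A continual learner fits one task at a time, and what it retains depends on the order of the tasks. A natural rule is to train next on the task whose solutions lie farthest from the current model. Tsipory et al. [1] showed that this rule can forget catastrophically if every task is used once. They also showed that, if tasks may be repeated, its loss is $O(k^{-1/3})$ regardless of dimension or conditioning.

Random orderings are now known to achieve the optimal rate $O(1/k)$ [2], and cyclic orderings achieve it for each fixed number of tasks [3]. For the greedy ordering, the closest result is the last-iterate analysis of Polyak step sizes by Zamani and Glineur [4], which translates to a loss of $O(k^{-1/2})$. This leaves three questions.

- *Does the greedy ordering beat $k^{-1/2}$ on a fixed number of tasks?*
- *Does it reach $1/k$ in a fixed dimension, or when some task has high rank?*
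- *How many tasks and dimensions are needed to make it polynomially slower than a random ordering?*

**Summary of contributions.**

1. We prove a dimension-independent bound of $6k^{-T/(2T-2)}$ (Section 3.1).
2. We prove a bound of $400^{d-r_{\max}+1}/k$ for any number of tasks (Section 3.2).
3. We show that three tasks force an exponential dependence on $d$, and a polynomial slowdown in dimension $O(\log k)$ (Section 4.1).
4. We show that the gain over the exponent $1/2$ must decay polynomially in $T$ (Section 4.2).

| Bound | Source | Ordering | Loss |
|---|---|---|---|
| Upper | [2] | Random, in expectation | $1/k$ |
| Upper | [3] | Cyclic, after full cycles | $T^3/k$ |
| Upper | [1] | Greedy | $k^{-1/3}$ |
| Upper | via [4] | Greedy | $k^{-1/2}$ |
| Upper | **Theorems 3.1, 3.2** | Greedy | $\min\{k^{-\frac12-\frac1{2(T-1)}},\,400^{d-r_{\max}}/k\}$ |
| Lower | [5], as noted in [1] | Greedy | $1/k$ |
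| Lower | **Theorem 4.1** | Greedy, $T=3$ | $\min\{e^{c_1d},k^{c_1}\}/k$ |
| Lower | **Theorem 4.2** | Greedy, large $T$ | $T^{-14}k^{-\frac12-O(\sqrt{\log T/T})}$ |

*Table 1. Worst-case bounds for orderings with repetition, up to absolute constant factors.*

## 2 Setting and background: Greedy orderings with repetition

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $X^+$ for the pseudoinverse. There are $T\ge2$ tasks $(X_m,y_m)$, with $X_m\in\mathbb R^{n_m\times d}$. Set $R=\max_m\|X_m\|$ and $r_{\max}=\max_m\operatorname{rank}X_m$.

**Assumption 2.1 (Joint realizability).** Some vector solves all the systems $X_mw=y_m$. We denote the solution of least norm by $w_\star$ and assume $w_\star\ne0$.

The learner starts at $w_0=0$. At iteration $t$ it trains to convergence on task $\tau(t)$, which projects $w_{t-1}$ onto that task's solution set [5]. With $Q_m=X_m^+X_m$ and $x_t=w_t-w_\star$, the update is
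$$x_t=(I-Q_{\tau(t)})x_{t-1}.$$

**Definition 2.2 (Average loss).**
$$\mathcal L(w)=\frac1{\|w_\star\|^2R^2T}\sum_{m=1}^T\|X_mw-y_m\|^2.$$

**Definition 2.3 (Greedy ordering).** The Maximum Distance ordering with repetition selects $\tau(t)\in\arg\max_m\|Q_mx_{t-1}\|$.

Ties go to the smallest index, although the upper bounds hold under any tie-breaking.

**Geometric interpretation.** Let $f(x)=\max_m\|Q_mx\|$ be the distance to the farthest task. Since $X_m=X_mQ_m$,
$$\mathcal L(w_k)\le f(x_k)^2/\|x_0\|^2.$$
We bound the right-hand side, so the upper bounds also cover the worst single task and the forgetting. The step $\Delta_t=x_{t-1}-x_t$ has length $\ell_t=f(x_{t-1})$, and for every $x$,
$$\langle\Delta_t,x_t\rangle=0,\qquad \|x_{t-1}\|^2-\|x_t\|^2=\ell_t^2,\qquad |\langle\Delta_t,x\rangle|\le\ell_t\|Q_{\tau(t)}x\|\le\ell_tf(x).\tag{1}$$
In particular,
$$\min_{0\le t\le k}f(x_t)^2\le\frac{\|x_0\|^2}{k+1}.\tag{2}$$
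So some iterate always attains the optimal rate. The question is how much $f$ can rise afterwards.

## 3 Faster rates for greedy orderings

### 3.1 A better exponent for every number of tasks

**Theorem 3.1 (Dimension-independent bound).** Under the greedy ordering on $T$ jointly realizable tasks, for every $k\ge1$,
$$\mathcal L(w_k)\le\frac{f(x_k)^2}{\|x_0\|^2}\le 6\,(k+2)^{-\frac12-\frac1{2(T-1)}}.$$

The exponent is $1$ for two tasks, $3/4$ for three and $2/3$ for four.

The gain comes from repetition. If $\tau(s)=\tau(t)$, then $\langle\Delta_t,x_s\rangle=0$, whereas greediness alone gives only the bound $\ell_t\ell_{s+1}$. The proof in Appendix A shows that these vanishing terms reduce the norm of an averaging operator from $2$ to $2(1-1/T)$, however the repetitions are arranged.

### 3.2 The optimal rate in every fixed dimension

**Theorem 3.2 (Rank-dependent bound).** Let $q=d-r_{\max}$. Under the greedy ordering on any number of jointly realizable tasks, for every $k\ge0$,
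$$f(x_k)\le20^{q+1}\min_{0\le t\le k}f(x_t),\qquad\text{and hence}\qquad \mathcal L(w_k)\le\frac{400^{q+1}}{k+1}.$$

No condition number appears, and only one task needs to have high rank for $q$ to be small. The proof in Appendix B shows that each twentyfold rise of $f$ uses up one dimension of that task's solution space.

## 4 Limits of greedy orderings

Let $\mathcal L^\star(k,T,d)$ be the supremum of $\mathcal L(w_k)$ under the greedy ordering, over all collections of $T$ jointly realizable tasks in $\mathbb R^d$.

### 4.1 Three tasks force an exponential constant

Cyclic orderings on three tasks have loss $O(1/k)$ in every dimension [3]. Greedy orderings do not.

**Theorem 4.1 (Three-task lower bound).** There is an absolute constant $c_1>0$ such that, for all $k\ge1$ and $d\ge10$,
$$\mathcal L^\star(k,3,d)\ge\frac{c_1}{k}\min\{e^{c_1d},\,k^{c_1}\}.$$

In the construction (Appendix C), the learner first alternates between two tasks while drifting away from the third. It then cycles through all three, which widens the gap between the first two. Each such round costs five dimensions and multiplies $f$ by a constant greater than one.

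### 4.2 The exponent tends to one half

**Theorem 4.2 (Many-task lower bound).** There is an absolute constant $C_1$ such that, for all $T\ge C_1$, $k\ge1$ and $d\ge C_1T\log(k+1)$,
$$\mathcal L^\star(k,T,d)\ge T^{-14}\,k^{-\frac12-C_1\sqrt{\log T/T}}.$$

Here $T$ stays fixed as $k$ grows. The construction (Appendix D) passes through a long chain of pairs of constraints and then packs the chain into $T$ tasks.

To summarize, define the best dimension-independent exponent by
$$\gamma_T=\sup\Big\{\gamma:\ \sup_{k,d}k^\gamma\mathcal L^\star(k,T,d)<\infty\Big\}.$$
Adding tasks with zero data changes the loss only by a factor depending on $T$, so $\gamma_T$ is nonincreasing. The four theorems give the following.

**Corollary 4.3.** For every $T\ge3$,
$$\frac12+\frac1{2(T-1)}\le\gamma_T\le\min\Big\{1-c_1,\ \frac12+O\Big(\sqrt{\tfrac{\log T}{T}}\Big)\Big\}.$$
A dimension-independent $O(1/k)$ bound holds for $T=2$ and fails for every $T\ge3$. Moreover, $\sup_{k,T}k\,\mathcal L^\star(k,T,d)=2^{\Theta(d)}$ as $d\to\infty$.

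## 5 Discussion and related work

**Task orderings in continual learning theory.** The projection viewpoint is due to Evron et al. [5]. The problem studied here, and the strategy of limiting the growth of greedy steps, come from Tsipory et al. [1]. Our results place greedy orderings on a par with random ones in fixed dimension, up to a constant that must be exponential.

**Last iterates of subgradient methods.** The greedy ordering is Polyak's subgradient method applied to $f$, with subgradients of unit norm. Zamani and Glineur [4] report a last-iterate rate of $O(k^{-1/4})$ for Polyak steps, whose square is the $k^{-1/2}$ entry of Table 1. They also analyze alternating projections, which covers $T=2$. Theorem 3.1 interpolates between these two rates without using either result.

Its weighted potential is Zamani and Glineur's technique [6]. The added ingredient is the use of repeated tasks, through a classical property of the Cesàro matrix [7] and the off-diagonal estimate of Bhatia, Choi and Davis [8].

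Theorem 3.2 was motivated by Beretta et al. [9], who showed that a fixed dimension removes the logarithmic last-iterate penalty of constant step sizes. In our setting the steps adapt to $f$, the penalty is polynomial, and the dimension can be replaced by the nullity of a single task.

**Greedy projection methods.** Linear rates for greedy Kaczmarz methods depend on conditioning [10]. Borodin and Kopecká [11] study remotest projections through the decay of $\|x_k\|$, for which uniform rates require special starting points. We bound the residual $f(x_k)$ from an arbitrary start.

**Future work.** We do not determine $\gamma_T$ exactly for $T\ge3$, nor the base of the exponential in $d$. Our upper bounds concern the Maximum Distance rule. The lower bounds also apply to the Maximum Residual rule of [1], because their data matrices are orthogonal projections, for which the two rules agree.

---

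Symbols introduced in an appendix are local to it.

## A Appendix to Section 3.1: The dimension-independent bound

**Lemma A.1.** Let $C\in\mathbb R^{N\times N}$ have entries $C_{st}=\mathbf 1[t\ge s]/(N-s+1)$. For any $\tau:\{1,\dots,N\}\to\{1,\dots,T\}$, the matrix with entries $K_{st}=C_{st}\mathbf 1[\tau(s)\ne\tau(t)]$ satisfies $\|K\|\le2(1-1/T)$.

*Proof.* We combine the arguments of [7] and [8]. Since $(CC^\top)_{st}=1/(N-\min(s,t)+1)$, the matrix
$$I-(C-I)(C-I)^\top=C+C^\top-CC^\top$$
is diagonal with positive entries. Thus $V=C-I$ has norm at most one.

Let $D$ be the diagonal unitary matrix with $D_{tt}=e^{2\pi i\tau(t)/T}$. Averaging $D^jVD^{-j}$ over $0\le j<T$ keeps the entries with $\tau(s)=\tau(t)$ and cancels the others. Therefore
$$K=\frac1T\sum_{j=1}^{T-1}(V-D^jVD^{-j}),$$
and each summand has norm at most two. ∎

*Proof of Theorem 3.1.* Let $N=k+1$ and $p=\frac{T}{4(T-1)}\le\frac12$. Define weights by
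$$\lambda_N=\lambda_{N-1}=1,\qquad \lambda_s=\Big(1-\frac p{N-s+1}\Big)\lambda_{s+1}\quad(1\le s\le N-2).$$
Set $b_t=\lambda_t\ell_t$ and $U_t=\lambda_1x_0-\sum_{i=1}^t\lambda_i\Delta_i$. For $t\ge1$, summation by parts gives
$$U_t=\lambda_tx_t-\sum_{s=1}^{t-1}(\lambda_{s+1}-\lambda_s)x_s.$$
For $s\ge1$ we have $Q_{\tau(s)}x_s=0$, so (1) implies $\langle\Delta_t,x_s\rangle\le\ell_t\ell_{s+1}\mathbf 1[\tau(s)\ne\tau(t)]$. Hence
$$\|U_{t-1}\|^2-\|U_t\|^2=b_t^2+2\lambda_t\langle\Delta_t,U_t\rangle\ge b_t^2-2b_t\sum_{s=1}^{t-1}(\lambda_{s+1}-\lambda_s)\ell_{s+1}\mathbf 1[\tau(s)\ne\tau(t)].\tag{3}$$

Put $b'=(b_2,\dots,b_{N-1},0,0)\in\mathbb R^N$, so that $(\lambda_{s+1}-\lambda_s)\ell_{s+1}=p\,b'_s/(N-s+1)$. Lemma A.1 gives $2p\|K\|\le1$. Summing (3) over $t\le N$, we obtain
$$\lambda_1^2\|x_0\|^2\ge\|b\|^2-2p\langle b',Kb\rangle\ge\|b\|^2-\|b'\|\|b\|\ge\frac{\|b\|^2-\|b'\|^2}2\ge\frac{\ell_N^2}2.$$
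Finally, $\ell_N=f(x_k)$ and $\lambda_1=\prod_{i=3}^N(1-p/i)\le(3/(N+1))^p$. Since $2p=\frac12+\frac1{2(T-1)}\le1$, the theorem follows. ∎

**Remark A.2 (Convex tasks).** The bound on the largest distance also holds for greedy projections onto closed convex sets $\mathcal C_m\ni w_\star$. Write $U_t=\lambda_1x_t+\sum_{s=1}^{t-1}(\lambda_{s+1}-\lambda_s)(x_t-x_s)$. Then (3) follows from $\langle\Delta_t,x_t\rangle\ge0$ and $\langle\Delta_t,x_s-x_t\rangle\le\ell_t\operatorname{dist}(w_s,\mathcal C_{\tau(t)})$.

## B Appendix to Section 3.2: The rank-dependent bound

*Proof of Theorem 3.2.* By (2), it suffices to prove the first inequality. Suppose it fails, and let $F=f(x_k)>0$. We construct a nonsingular matrix of order $q+1$ whose rank is at most $q$.

**Last visits to each level.** For $1\le i\le q+1$, let $\theta_i=20^{-i}F$, and let $t_i<k$ be the last time up to $k$ at which $f(x_t)\le\theta_i$. Define
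$$z_i=x_{t_i},\qquad u_i=z_i-x_{k+1}=\sum_{t=t_i+1}^{k+1}\Delta_t,\qquad E_i=\sum_{t=t_i+1}^{k+1}\ell_t^2.$$
Then $F^2\le E_1\le\dots\le E_{q+1}$.

In these sums, every step but the first is longer than $\theta_i$, and the last has length $F$. So
$$\sum_{t=t_i+1}^{k+1}\ell_t(\ell_t-\theta_i)\ge-\theta_i^2/4+F(F-\theta_i)>0.$$
The total length of the steps is therefore at most $E_i/\theta_i$, and (1) gives $|\langle u_i,x\rangle|\le E_if(x)/\theta_i$ for all $x$.

**Inner products.** Write $A_{ij}=\langle u_i,z_j\rangle$ and $\beta_i=\langle u_i,x_{k+1}\rangle$. The preceding bound gives
$$|A_{ij}|\le20^{i-j}E_i\qquad(j\ge i).\tag{4}$$
We also have $A_{ii}+\beta_i=E_i$ and $A_{ii}-\beta_i=\|u_i\|^2$. Together with $A_{ii}\le E_i$, these imply
$$A_{ii}\ge E_i/2,\qquad 0\le\beta_i\le E_i/2,\qquad\|u_i\|^2\le E_i.\tag{5}$$
The identity $A_{ij}-\beta_i=\langle u_i,u_j\rangle=A_{ji}-\beta_j$ now yields
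$$|A_{ij}|\le(\tfrac12+20^{j-i})E_i\qquad(j<i).\tag{6}$$

**Rank.** Let $P=I-Q_m$ for a task $m$ of maximal rank, so that $\operatorname{rank}P=q$. Since $\|z_j-Pz_j\|\le\theta_j$,
$$|\langle u_i,Pz_j\rangle-A_{ij}|\le\sqrt{E_i}\,\theta_j\le20^{-j}E_i.\tag{7}$$
The matrix $B_{ij}=4^{j-i}\langle u_i,Pz_j\rangle/E_i$ has rank at most $q$. But (4)–(7) give
$$\begin{aligned}B_{ii}-\sum_{j\ne i}|B_{ij}|&\ge\frac12-\sum_{n\ge1}5^{-n}-\sum_{n\ge1}\Big(\frac{4^{-n}}2+80^{-n}\Big)-4^{-i}\sum_{j\ge1}5^{-j}\\&\ge\frac12-\frac14-\frac16-\frac1{79}-\frac1{16}>0.\end{aligned}$$
Thus $B$ is strictly diagonally dominant and hence nonsingular, a contradiction. ∎

## C Appendix to Section 4.1: The three-task construction

Both constructions are described by solution subspaces. The following lemma converts them into tasks.

**Lemma C.1.** Suppose that greedy projections onto at most $T$ linear subspaces of $\mathbb R^{d'}$, with $d'\le d$, satisfy $f(x_K)^2\ge\varepsilon\|x_0\|^2>0$ for some $K\ge k$. Then $\mathcal L^\star(k,T,d)\ge\varepsilon/T$.

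*Proof.* Let $X_m$ project onto the orthogonal complement of the $m$-th subspace, and set $y_m=-X_mx_{K-k}$. Pad with zero tasks and zero columns. Then $R=1$, $\|w_\star\|\le\|x_{K-k}\|\le\|x_0\|$, and $w_t=x_{K-k+t}-x_{K-k}$. At time $k$, some task has residual norm $f(x_K)$. ∎

### C.1 Construction details

Fix $\kappa=10^{-3}$ and a sufficiently large absolute constant $\rho$. Asymptotic notation refers to $\rho\to\infty$ and is uniform in all other parameters.

Let $J\ge1$ satisfy $\rho^{4(J-1)}\le k$. For $0\le l\le J$, put $\nu_l=\rho^{2l-3}/\sqrt k\le1/\rho$. Choose $u_l,v_l\in\mathbb R^{2J+2}$ with
$$\|u_l\|=\nu_l/2,\qquad\|v_l\|=\nu_l,\qquad\langle u_l,v_l\rangle=-\kappa\nu_l^2,\qquad\langle u_l,v_{l+1}\rangle=-\rho\nu_l^2,$$
and with all other pairs orthogonal. The normalized Gram matrix has absolute off-diagonal row sums at most $2\kappa+2/\rho$. It therefore dominates $I/2$, so such vectors exist.

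A point $x=(\xi,\zeta,z)\in\mathbb R^{5(J+1)}$ consists of scalars $\xi_l$, planar vectors $\zeta_l$, and $z\in\mathbb R^{2J+2}$. Write
$$a_l=\langle u_l,z\rangle,\qquad b_l=\langle v_l,z\rangle,\qquad A=\|a\|,\qquad B=\|b\|.$$
The three tasks impose the following constraints for every $l$:

- Tasks $\pm$: $\ \xi_l=\pm a_l$ and $\zeta_l\in\mathbb R\,(1,\pm\sqrt3)$.
- Task $0$: $\ \zeta_l=(b_l,0)$.

Start from $a=(1,0,\dots,0)$, $b=\frac{16}9a$, $\xi=a$ and $\zeta=0$. Then $\|x_0\|^2=O(\nu_0^{-2})=O(\rho^6k)$.

### C.2 The greedy dynamics

Call a step on task $+$ or $-$ a *signed step*. We will see that the signs alternate. Let $\sigma$ be the latest sign, $\bar a$ the value of $a$ just after the latest signed step, and $\bar b$ the value of $b$ just after the latest $0$-step. Then $\xi=\sigma\bar a$. If $n\ge1$ signed steps have followed the latest $0$-step, then
$$\zeta_l=p\,\bar b_l(1,\sigma\sqrt3),\qquad p=(-1/2)^{n+1}.$$
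The initial point has this form with $\sigma=+$, $\bar a=a$, $\bar b=b$, $n=\infty$ and $p=0$.

The constraint rows of each task are mutually orthogonal, so the updates are explicit. Terms with out-of-range indices are zero.

- Task $-\sigma$: with $\alpha_l=(a_l+\bar a_l)/(1+\nu_l^2/4)$,
$$a_l\leftarrow a_l-\tfrac14\nu_l^2\alpha_l,\qquad b_l\leftarrow b_l+\nu_l^2(\kappa\alpha_l+\rho^{-3}\alpha_{l-1}).\tag{8}$$
- Task $0$: with $\beta_l=(b_l-p\bar b_l)/(1+\nu_l^2)$,
$$b_l\leftarrow b_l-\nu_l^2\beta_l,\qquad a_l\leftarrow a_l+\nu_l^2(\kappa\beta_l+\rho\beta_{l+1}).\tag{9}$$

These updates preserve $0\le\bar a\le a$, $0\le\bar b\le b$ and $\bar a_0>0$. Hence $\alpha_l\in[a_l/2,2a_l]$ and $\beta_l\in[b_l/2,2b_l]$. A signed step changes $(a,b)$ by $O(\rho^{-2}A)$, and a $0$-step changes it by $O(\rho^{-2}B)$.

After a $0$-step, the planar coordinates are equidistant from tasks $+$ and $-$. The $\xi$-residuals have sizes $a_l+\bar a_l$ for task $-\sigma$ and $a_l-\bar a_l$ for task $\sigma$, so $-\sigma$ is selected.

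After a signed step, the squared distances to tasks $-\sigma$ and $0$ are, respectively,
$$\sum_l\frac{4a_l^2}{1+\nu_l^2/4}+3p^2\|\bar b\|^2\qquad\text{and}\qquad\sum_l\frac{(b_l-p\bar b_l)^2}{1+\nu_l^2}+3p^2\|\bar b\|^2.$$
Thus the signs alternate, and the greedy rule selects
$$0\ \text{ if }\ \|b-p\bar b\|>2A(1+\rho^{-2}),\qquad -\sigma\ \text{ if }\ \|b-p\bar b\|<2A(1-\rho^{-2}).\tag{10}$$

### C.3 Growth over one round

We compare part of the trajectory with the system
$$\dot{\mathsf a}=-\mathsf a+\tfrac98\kappa\mathsf b,\qquad\dot{\mathsf b}=-\tfrac98\mathsf b+4\kappa\mathsf a,\qquad(\mathsf a,\mathsf b)(0)=\big(0,\tfrac{2\sqrt{17}}9\big).\tag{11}$$
Its solution is positive for $t>0$ and satisfies $\mathsf a+\mathsf b\le1$. The ratio $\omega=\mathsf a/\mathsf b$ obeys $\dot\omega=\frac98\kappa+\omega/8-4\kappa\omega^2\ge\kappa$ while $\omega\le1$. Let $t_0<t_1$ be the times at which $\omega$ reaches $9/16$ and $1$, and put $c_0=\mathsf a(t_0)/2>0$.

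Call a state *$j$-ready at level $L$* if $A=L$, $n\ge3$, and
$$\big|B-\tfrac{16}9L\big|+\|b-\bar b\|\le L/\rho,\qquad a_{j-1}\ge c_0L,\qquad a_l,b_l\le\rho^{-2(l-j+1)}L\quad(l\ge j).$$
The initial state is $1$-ready at level $1$.

**Lemma C.2.** Let $1\le j\le J$. From a $j$-ready state at level $L$, the greedy trajectory reaches a $(j+1)$-ready state at a level $L'$ with $L'^2\ge(1+c_0^2)L^2$. This round has at least $2/(9\rho\nu_{j-1}^2)$ steps.

*Proof.* **Phase I: signed steps only.** Consider the steps before the next $0$-step. Each multiplies $a_l$ by $(1-\nu_l^2/4)/(1+\nu_l^2/4)$. If $D_l$ is the decrease of $a_l$ so far, then $b_l$ has increased by $4\kappa D_l+4\rho D_{l-1}$.

By (10), the phase cannot continue once $b_j\ge3L$. Thus $b_j\le4L$ and $D_{j-1}\le L/\rho$ throughout. Since initially $a_{j-1}\ge c_0L$, the phase lasts $O(\rho^{-1}\nu_{j-1}^{-2})$ steps. It follows that $D_l=O(\rho^{-5}a_l)$ for $l\le j-2$.

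Consequently, the coordinates of $(a,b)$ with $l<j$ move by $o(L)$ in norm. For $l>j$, the coordinate $a_l$ does not increase and $b_l\le5\rho^{1-2(l-j)}L$. We obtain
$$A=L+o(L),\qquad b_j=4\rho D_{j-1}+o(L),\qquad\|b-p\bar b\|^2=(1-p)^2\big(\tfrac{16}9L\big)^2+b_j^2+o(L^2).$$

For $n\ge3$ we have $p\ge-1/32$, and $\frac{33}{32}\cdot\frac{16}9=\frac{11}6$. So (10) prevents the phase from ending before $b_j\ge L/2$, which requires $D_{j-1}\ge L/(9\rho)$. One step adds at most $\nu_{j-1}^2L/2$ to $D_{j-1}$. This proves the claimed step count.

That count tends to infinity with $\rho$, so $p=o(1)$ near the end of the phase. Applying (10) to its last two states gives $b_j=(\frac{2\sqrt{17}}9+o(1))L$.

**Phase II: cycles of three tasks.** We first analyze $\lceil t_1/\nu_j^2\rceil$ repetitions of the cycle $(0,-\sigma,\sigma)$, and then determine how long the greedy rule follows them. The estimates below hold as long as $A,B\le3L$.

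*Coordinates $l<j$.* These move by $O(\rho^{-3}\nu_j^2L)$ in norm per step, hence by $o(L)$ in total.

*Coordinates $l>j$.* Let $\tilde a_l=\rho^{2(l-j)}a_l$, $\tilde b_l=\rho^{2(l-j)}b_l$ and $Y=\max_{l>j}\max\{\tilde a_l,\tilde b_l\}$. By (8) and (9), one step increases $\tilde b_l$ and $\tilde a_l$ by at most
$$2\nu_l^2(\kappa\tilde a_l+\tilde a_{l-1}/\rho)\qquad\text{and}\qquad2\nu_l^2(\kappa\tilde b_l+\tilde b_{l+1}/\rho),$$
respectively.

Suppose $Y\le Z$ at the start of a cycle, where $Z\ge L/2$. During the cycle, $Y\le2Z$ and $\tilde a_j\le6Z$. So each scaled coordinate with $l>j$ gains at most $\nu_l^2(8\kappa+24/\rho)Z\le\nu_l^2Z/100$. It is also multiplied at least once by a factor of at most $1-\nu_l^2/8$. The cycle therefore ends with $Y\le(1-\nu_{j+1}^2/10)Z$. After $i$ cycles,
$$Y\le Z_i:=L\max\{5\rho(1-\nu_{j+1}^2/10)^i,\ 1/2\}.\tag{12}$$
In particular, the unscaled coordinates with $l>j$ have norm $o(L)$.

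*Coordinate $j$.* Every cycle after the first begins with $p=-1/8$. By (8) and (9), it changes $(a_j,b_j)$ by one Euler step of size $\nu_j^2$ for (11), up to an error $O(\nu_j^2Z_i/\rho)$. By (12) and $\nu_{j+1}^2=\rho^4\nu_j^2$, these errors sum to $o(L)$. The first cycle also contributes $o(L)$. By the discrete Grönwall inequality, $(a_j,b_j)/L$ stays within $o(1)$ of $(\mathsf a,\mathsf b)(i\nu_j^2)$.

Combining the three ranges gives
$$A^2/L^2=1+\mathsf a^2+o(1),\qquad B^2/L^2=(16/9)^2+\mathsf b^2+o(1).$$
By induction on the steps, the assumption $A,B\le3L$ therefore holds throughout. Also $\|b-\bar b\|=O(\rho^{-2}L)$ after the first step.

**The exit.** When $n=1$, rule (10) compares $\frac34B$ with $2A$, and selects a signed step. When $n=2$, it compares $\frac98B$ with $2A$, up to $O(\rho^{-2}L)$. We have
$$(\tfrac98B)^2-4A^2=L^2\big((\tfrac98\mathsf b)^2-4\mathsf a^2+o(1)\big).$$
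The function $(\frac98\mathsf b)^2-4\mathsf a^2$ is positive on $[0,t_0)$ and negative on $(t_0,t_1]$. So the greedy rule follows the cycles until $i\nu_j^2=t_0+o(1)$, and then takes a third signed step.

The comparison had the opposite outcome one cycle earlier, so $|\frac98B-2A|=O(\rho^{-2}L)$. After the third signed step we have $n=3$, and (12) gives $Y\le L$. Moreover,
$$a_j=(2c_0+o(1))L,\qquad L'^2:=A^2=(1+4c_0^2+o(1))L^2.$$
Since $L\le L'\le\frac32L$, this state is $(j+1)$-ready. ∎

### C.4 Lower bounding the loss

*Proof of Theorem 4.1.* Fix $\rho$ large enough for Lemma C.2 and take
$$J=\min\big\{\lfloor d/5\rfloor-1,\ 1+\lfloor\log k/(4\log\rho)\rfloor\big\}.$$
The first round alone has at least $2\rho^5k/9\ge k$ steps. After $J$ rounds, $f^2\ge A^2\ge(1+c_0^2)^J$. Since $\|x_0\|^2=O(\rho^6k)$, Lemma C.1 completes the proof. ∎

## D Appendix to Section 4.2: The many-task construction

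**Proof outline.** We build a chain of pairs of rank-two constraints, called blocks. The greedy rule alternates within one pair until the next pair becomes slightly farther away. Blocks that are far apart in the chain are orthogonal, so they can share a task. We show that this sharing has a negligible effect on the greedy choices.

### D.1 Construction details

Let $W$ be a sufficiently large integer, and let
$$G(u)=\frac{u(4+u)}{2(1+u)}.$$
For $u\ge0$ we have $\frac12\le G'(u)\le2$. Define $\eta\in(0,\frac12)$ by $G(\eta(1-\eta))=1/W$, so that $\eta\sim1/(2W)$. Set
$$c=1-\eta,\qquad s=\frac1{1+\eta^2+3\eta^3},\qquad r=1+\frac{\eta^2}2-\eta^3,\qquad M=\Big\lceil\frac{40}{\eta^2}\log\frac1\eta\Big\rceil,\qquad\delta=\eta^{10}.$$
Then $s^M\le r^{-M}\le\eta^{13}$. All implied constants below are absolute.

Let $J\ge2$ be the largest integer with $s^{-2(J-2)}\le k$. For $1\le j\le J$, put $\nu_j=\delta s^{-(j-1)}/(2\sqrt k)\le\delta$. Define $\psi_m=(1+\eta)c^m-\eta$, which lies in $[-\eta,c^m]$.

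**Lemma D.1.** There are $v_1,\dots,v_J\in\mathbb R^J$ such that, for $l\ge j$,
$$\langle v_l,v_j\rangle=\nu_j^2\psi_{l-j}\mathbf 1[l-j\le M].$$
The Gram matrix of the vectors $v_j/\nu_j$ dominates $\eta^2I/4$.

*Proof.* The proposed normalized Gram matrix is Toeplitz, with entries $s^{|m|}\psi_{|m|}\mathbf 1[|m|\le M]$. Without truncation, its symbol is $(1+\eta)P_{sc}-\eta P_s$, where
$$P_u(\phi)=\frac{1-u^2}{1-2u\cos\phi+u^2}.$$
The ratio $P_s/P_{sc}$ is largest at $\phi=0$, so
$$\eta\frac{P_s}{P_{sc}}\le\frac\eta c\cdot\frac{1-sc}{1-s}=\frac1c\Big(\eta+\frac1{1+3\eta}\Big)\le1.$$
The symbol is thus at least $\eta P_{sc}\ge\eta^2/2$. Truncation changes it by at most $2s^{M+1}/(1-s)\le2\eta^{11}$. ∎

For $0\le j\le J$, let $e_j\in\mathbb R^{J+W}$ be the normalized indicator of $\{j+1,\dots,j+W\}$. Then $\langle e_j,e_l\rangle=(1-|j-l|/W)_+$. Let $\Pi_j$ project onto $\operatorname{span}(e_{j-1},e_j)$.

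For $x=(\xi,z)\in\mathbb R^{J+W}\times\mathbb R^J$ and $1\le j\le J$, *block $(j,\pm)$* is the constraint
$$\Pi_j\xi=\pm\langle v_j,z\rangle e_j.$$
The squared distance to this block is $\|\Pi_j\xi\mp\langle v_j,z\rangle e_j\|^2$ times a factor in $[(1+\nu_j^2)^{-1},1]$. The projection onto it is
$$z'=z-\frac{\langle v_j,z\rangle\mp\langle e_j,\xi\rangle}{1+\nu_j^2}v_j,\qquad\xi'=(I-\Pi_j)\xi\pm\langle v_j,z'\rangle e_j.\tag{13}$$
Blocks whose indices differ by more than $M$ have orthogonal row spaces.

For each sign and each residue modulo $3M$, form one task that imposes all the corresponding blocks. This gives $6M$ tasks. Start from $x_0=(\xi_0,z_0)$, where
$$\langle v_l,z_0\rangle=(1+c-c^{l+1})\mathbf 1[l\le M],\qquad\xi_0=\langle v_1,z_0\rangle e_1.$$
Lemma D.1 gives
$$\|x_0\|^2\le4+\frac{16M}{\eta^2\nu_1^2}\le\eta^{-25}k.\tag{14}$$

### D.2 The greedy trajectory

Call an ordering *staged* if its signs alternate and it splits into consecutive stages $1,2,\dots$, where stage $i$ uses the tasks containing blocks $(i,\pm)$. Time zero counts as part of stage $1$, with sign $+$.

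For a staged ordering, let $\hat x=(\hat\xi,\hat z)$ be the reference trajectory from $x_0$ that projects only onto the block $(i,\pm)$ during stage $i$. Write $h_l=\langle v_l,\hat z\rangle$. By (13), in stage $j$ with latest sign $\sigma$,
$$\hat\xi=\sigma h_je_j,\qquad\hat z=z_0-\sum_{i\le j}\theta_iv_i/\nu_i^2,$$
where $\theta_i$ changes only during stage $i$. Define
$$\alpha=1+c+\eta\sum_{i\le j}\theta_i,\qquad\beta=c^{j+1}+(1+\eta)\sum_{i\le j}\theta_ic^{j-i},\qquad h=\alpha-\beta,\qquad\omega=\beta/h.$$
Let $H_i$ be the value of $h$ at the end of stage $i$. The formulas for $j=0$ give $H_0=1$ and $\omega=c$.

**Lemma D.2.** Until stage $J-1$ ends, the greedy ordering is staged and has the following properties.

- (a) At all times, $h>0$ and $\omega\le c+2\eta^5$. Every completed stage ends with $\omega\ge c-\eta^5$.
- (b) Each step of stage $i$ increases $\theta_i$ by an amount in $[\nu_i^2H_{i-1},\,3\nu_i^2H_{i-1}]$.

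*Proof.* We use induction on time. Assume the claims up to the present time, in stage $j\le J-1$.

**Step 1: growth.** Let $\omega'$ be the final value of $\omega$ in stage $j-1$. Stage $j$ begins with $h=(1+\eta\omega')H_{j-1}$ and $\beta=c\omega'H_{j-1}$. Increasing $\theta_j$ lowers $h$ by the same amount and preserves $(1+\eta)h+\beta$. Hence
$$h=H_{j-1}\,\frac{1+\eta+\omega'+\eta^2\omega'}{1+\eta+\omega}.\tag{15}$$
By (a) and (b),
$$rH_{j-1}\le h\le(1+\eta)H_{j-1},\qquad0\le\theta_j\le\eta H_{j-1}.\tag{16}$$
The same holds in earlier stages. In particular, stage $i$ has at most $\nu_i^{-2}$ steps.

**Step 2: the values $h_l$.** For $l\ge j$, Lemma D.1 shows that $h_l$ equals $\alpha-\beta c^{l-j}$ with all terms of index $i<l-M$ deleted. Here the constant terms have index $0$.

If $l\le j+W$, the deleted parts are $O(r^{W-M}h)$ by (16). For every $l\ge j$, the remaining parts of $\alpha$ and $\beta c^{l-j}$ both lie in $[0,\alpha]$. Thus
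$$\begin{aligned}h_{j+m}&=h\big(1+\omega(1-c^m)+O(\delta)\big)&&(0\le m\le W),\\|h_l|&\le(1+\omega)h&&(l\ge j),\\h_l&=0&&(l>j+M).\end{aligned}\tag{17}$$

For earlier indices, applying (17) at the end of stage $j-m$ gives
$$h_{j-m}=(1+O(\delta))H_{j-m}-\sum_{n=1}^{\min(m,M)}\theta_{j-m+n}s^{2n}\psi_n.$$
By (16), the first term lies in $[0,h]$ and $\theta_{j-m+n}\le\eta r^{n-m}h$. We also have $-\eta\le\psi_n\le c^n$, $\ \sum_{n\ge1}s^{2n}\le1/(2\eta^2)$ and $s\le1/r$. Therefore
$$|h_{j-m}|\le h\big(1+\min\{m\eta^2,\tfrac12\}\big),\qquad|h_{j-m}|=O(\eta^{-1}r^{-m}h).\tag{18}$$

**Step 3: old blocks are negligible.** By (17), blocks with $l>j+M$ have zero residual at $\hat x$. Induction over the steps shows that $x-\hat x$ lies in the span of the rows of blocks with index at most $j-3M$. Consequently, every block with $l>j-2M$ has the same residual at $x$ as at $\hat x$.

For the remaining blocks, write $x-\hat x=(\tilde\xi,\sum_l\mu_lv_l)$ and set
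$$Z=\sum_l|\mu_l|\nu_l^2,\qquad S=\sum_{l\le j-2M}|\langle v_l,z\rangle|.$$
Since $|\langle v_l,v_i\rangle|\le\nu_i^2\mathbf 1[|l-i|\le M]$, estimate (18) gives
$$S\le O(\eta^{23}H_{j-1})+(2M+1)Z.$$
We claim that at all times so far, with $j$ denoting the stage at that time,
$$S\le\delta H_{j-1},\qquad\|\tilde\xi\|\le\delta\sum_{i\le j}H_{i-1}=O(\eta^8H_{j-1}).\tag{19}$$

Assume (19) at all earlier times. By (13), a step of stage $i$ increases $Z$ by at most
$$\sum_{l=i-3M,\,i-6M,\dots}\nu_l^2(\|\tilde\xi\|+S)=O(s^{6M}\nu_i^2H_{i-1}),$$
where $\tilde\xi$ and $S$ are evaluated before the step. Stage $i$ has at most $\nu_i^{-2}$ steps, so $Z=O(s^{6M}\eta^{-2}H_{j-1})$. This proves the bound on $S$.

Each step of stage $j$ overwrites the mutually orthogonal components $\Pi_l\tilde\xi$, for $l=j-3M,j-6M,\dots$, with $\pm\langle v_l,z\rangle e_l$. It leaves the rest of $\tilde\xi$ unchanged. So $\|\tilde\xi\|$ exceeds its value at the end of stage $j-1$ by at most the current $S$. This proves (19).

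It follows that blocks with $l\le j-2M$ contribute $O(\eta^{16}h^2)$ to the squared distance to any task. Each task has at most one block $(l,\pm)$ with $j-2M<l\le j+M$. The squared distance to that task, divided by $h^2$, is therefore
$$h^{-2}\|\sigma h_j\Pi_le_j\mp h_le_l\|^2+O(\delta).\tag{20}$$
For a task with no such block, it is $O(\delta)$.

**Step 4: the next choice.** We evaluate (20) with the identity
$$1+2\big(1-\tfrac mW\big)(1+u)+(1+u)^2=4+2(1+u)\big(G(u)-\tfrac mW\big).\tag{21}$$
If $m=|l-j|\le W$ and $|h_l|\le(1+u)h$, then (21) bounds (20) from above, up to $O(\delta)$. The cases are as follows.

- For $(j,-\sigma)$, the value is $4+O(\delta)$.
- For $(j+1,-\sigma)$, we have $\Pi_{j+1}e_j=e_j$. The value is $4+2(1+\eta\omega)\big(G(\eta\omega)-G(\eta c)\big)+O(\delta)$.
- For $(j,\sigma)$ and $(j+1,\sigma)$, the value is $O(\eta)$.
- For $l=j+m$ with $2\le m\le W$, estimate (17) allows $u=m\eta c+O(\eta^5)$, and
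$$\frac mW-G(m\eta c)=\frac32m\eta c\Big(\frac1{1+\eta c}-\frac1{1+m\eta c}\Big)\ge2\eta^2.$$
- For $l=j-m$ with $1\le m\le W$, estimate (18) allows $u=m\eta^2$, and $m/W-G(u)\ge\eta$.
- For $|l-j|>W$, we have $\Pi_le_j=0$ and $|h_l|\le(2-\eta+2\eta^5)h$.

In all but the first two cases, the value is at most $4-\eta^2$. The greedy rule therefore continues stage $j$ or opens stage $j+1$, in either case with sign $-\sigma$. Since $G'\ge\frac12$, it continues only if $\omega\le c+\eta^5$, and it opens a new stage only if $\omega\ge c-\eta^5$.

Let $i\in\{j,j+1\}$ be the stage of the new step. By (13), (16) and (17), this step increases $\theta_i$ by $(2+O(\eta))\nu_i^2H_{i-1}$, which proves (b). Opening a stage lowers $\omega$, while the step itself keeps $h$ positive and raises $\omega$ by $O(\delta^2)$. This proves (a). ∎

### D.3 Lower bounding the loss

*Proof of Theorem 4.2.* Every stage is finite. Let $K$ be the time at which stage $J-1$ ends.

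By (15), stage $1$ lowers $h$ from $1+\eta c$ to at most $1+\eta^2$. Thus $\theta_1\ge\eta/2$, and Lemma D.2(b) gives $K\ge\eta/(6\nu_1^2)\ge k$.

By Step 4, estimate (16) and the maximality of $J$,
$$f(x_K)^2\ge H_{J-1}^2\ge r^{2(J-1)}\ge k^{\log r/\log(1/s)}=k^{1/2-O(\eta)}.$$
Together with (14), Lemma C.1 yields
$$\mathcal L^\star(k,T,d)\ge\eta^{25}T^{-1}k^{-1/2-O(\eta)}$$
whenever $T\ge6M$ and $d\ge2J+W$.

For large $T$, take $W=\lfloor c_2\sqrt{T/\log T}\rfloor$ with a sufficiently small absolute constant $c_2>0$. Then $6M\le T$, $\ T^{-1/2}\le\eta=O(\sqrt{\log T/T})$, and $2J+W=O(T\log(k+1))$. The theorem follows. ∎
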